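\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reg}{\mathcal{R}}
\theoremstyle{definition}
\newtheorem{thm}{{\it Theorem}}[section]
\newtheorem{Lemma}{{\it Lemma}}[section]
\newtheorem{rem}{{\it Remark}}[section]

\title{Sharp limits on the memory of an autoregression for the white-noise asymptotics of the MLE under regular Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable autoregression started at zero and driven by a regular stationary Gaussian noise with known covariance. Brouste, Cai and Kleptsyna showed that, for a fixed order, the Maximum Likelihood Estimator (MLE) has the same limit law as under white noise. We determine how far this extends. When a fixed stable model is fitted to $N$ observations with order $p_N=o(N^{1/3})$, the white-noise law holds for all linear contrasts and every regular noise if and only if $p_N=O(\ln^2N)$. Otherwise there is a noise with a $C^\infty$ spectral density for which, along a subsequence, the error of one contrast decays faster than any power of $N$. Over unit-variance noises with prediction error variance at least $e^{-\delta}$, the threshold for uniform validity is $\ln^2N/(16\delta)$. We also find the thresholds for an AR(1) coefficient approaching $\pm1$ and for one-parameter autoregressions of infinite order.
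\end{abstract}

\section{Statement of the problem}

\subsection{Introduction}

For autoregressive (AR) models with independent innovations, the normal limit of the least squares estimator holds well beyond a fixed stable model. The order may grow with the sample size $N$ as long as $p_N^3=o(N)$ (see \cite{Berk,LR}). In the AR(1) model the coefficient $\theta_N$ may tend to $1$ as long as $N(1-\theta_N)\to\infty$ (see \cite{GP}).

Brouste, Cai and Kleptsyna \cite{BCK} extended the classical theory in another direction. They keep the stable model fixed and allow any regular stationary Gaussian noise with known covariance. They find that the limit law of the MLE does not depend on the noise. For order $1$ they also obtain results that are uniform on compact subsets of $(-1,1)$. Soltane \cite{Sol} added almost sure properties and local asymptotic normality, again for a fixed stable model, under decay assumptions on the noise. Chong and Mies \cite{CM} treat Gaussian models that vary with $N$, including mildly integrated autoregressions. They assume stationary observations and power-law bounds on the spectral density. We know of no earlier result on growing order or near-unit roots that assumes only regularity of the noise.

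We show that the two extensions can be combined only in a narrow range, and we identify that range. For the white-noise limit to hold under every regular noise, it is necessary and sufficient that
\begin{itemize}
\item $p_N=O(\ln^2N)$, when a fixed stable model is fitted with order $p_N=o(N^{1/3})$;
\item $\liminf(1-|\theta_N|)\ln N>0$, in the AR(1) model with $N(1-|\theta_N|)\to\infty$;
\item the lag weights be $O(e^{-c\sqrt k})$ for some $c>0$, in a stable model of infinite order whose summable weights are known up to a factor.
\end{itemize}
In the first two cases we also find the sharp constant for noises whose relative prediction error is bounded below.

The obstruction is the transient created by the zero initial condition of \cite{BCK}. A regular noise can be almost silent on a narrow band of frequencies. If the transient lasts long enough, it can be observed through this band with great precision, and it then carries more information than the rest of the sample.

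Some of our tools are classical. The bound $\exp(o(\sqrt k))$ for Taylor coefficients in the Smirnov class, and the use of dilations of $\exp(c\frac{1+z}{1-z})$ as test functions, belong to the theory of that class (see Yanagihara \cite{Yan}). The condition $O(e^{-c\sqrt k})$ describes its dual \cite{Yan}, the common range of co-analytic Toeplitz operators \cite{McC}, and the universal multipliers of non-extreme de Branges--Rovnyak spaces \cite{DM,MS}. Theorem~\ref{infinite} is a statistical counterpart of those results, although its proof does not invoke them.

\subsection{Statement of the problem}

We observe $X^{(N)}=(X_1,\dots,X_N)^*$, where $*$ denotes transposition and
\begin{equation}\label{model}
X_n=\sum_{i=1}^{p}\vartheta_iX_{n-i}+\xi_n\quad(n\ge1),\qquad X_n=0\quad(n\le0).
\end{equation}
All integrals are taken over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. The noise $(\xi_n,\,n\in\mathbb Z)$ is a real centered stationary Gaussian sequence with a known spectral density $f$, so that $\Es\xi_n\xi_0=\int e^{\ii n\lambda}f$. It is \emph{regular}, which means that $\int|\ln f|<\infty$. Its variance is $\sigma_1^2=\int f$. By the Kolmogorov--Szeg\H{o} formula, its one-step prediction error from the infinite past has variance $\sigma_\infty^2=\exp\int\ln f$. We put
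$$
\delta(\xi)=\ln\frac{\sigma_1^2}{\sigma_\infty^2},\qquad
\Reg(\delta)=\{\xi\text{ regular}:\ \delta(\xi)\le\delta\}.
$$
Multiplying $\xi$ by a nonzero constant changes neither $\delta(\xi)$ nor the MLE $\hat\vartheta_N$, which is taken over $\mathbb R^p$. We therefore leave the variance free.

Let $a(z)=1-\sum_{i\le p}\vartheta_iz^i$. The parameter is \emph{stable} if $a$ has no zero in $|z|\le1$. In that case the asymptotic information matrix under white noise is
$$
\I=\Big(\int e^{\ii(j-k)\lambda}|a(e^{\ii\lambda})|^{-2}\Big)_{1\le j,k\le p}.
$$
We allow $p$ or $\vartheta$ to depend on $N$. We say that the \emph{white-noise law} holds if
\begin{equation}\label{WN}
\frac{\sqrt N\,v_N^*(\hat\vartheta_N-\vartheta)}{\sqrt{v_N^*\I^{-1}v_N}}
\overset{\textit{law}}{\Rightarrow}\mathcal N(0,1)
\quad\text{for all deterministic }v_N\in\mathbb R^p\setminus\{0\}.
\end{equation}
For fixed $p$ and $\vartheta$ this is the asymptotic normality established in \cite{BCK}. We say that \eqref{WN} holds \emph{uniformly over} $\Reg(\delta)$ if it holds however the noise is chosen in $\Reg(\delta)$ for each $N$. The problem is to decide when \eqref{WN} holds for every regular noise, and when it holds uniformly.

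Section~\ref{Results} states the answers and gives examples. Section~\ref{prelim} expresses the MLE through orthogonal polynomials. The main estimates are in Section~\ref{aux}, and the theorems are deduced from them in Section~\ref{proofs}.

\section{Results and illustrations}\label{Results}

\subsection{Results}

In the first two theorems $(\vartheta_1,\dots,\vartheta_q)$ is a fixed stable parameter. It is completed by zeros to a vector $\vartheta$ of dimension $p=p_N\ge q$, and all $p$ coordinates are estimated. Let
$$
\chi(z)=z^p-\sum_{i=1}^p\vartheta_iz^{p-i}
$$
be the characteristic polynomial, and let $\hat\chi_N$ be the same polynomial built from $\hat\vartheta_N$. For $0<r<1$, the difference $\chi(r)-\hat\chi_N(r)$ is the error of the contrast $v=(r^{p-1},\dots,r,1)^*$, and $v^*\I^{-1}v\ge\min_{|z|=1}|a(z)|^2$. Hence \eqref{WN} fails if this difference is $o_P(N^{-1/2})$ along a subsequence, for some deterministic $r=r_N$.

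\begin{thm}\label{order}
Suppose that $p_N^3=o(N)$.
\begin{enumerate}
\item If $p_N=O(\ln^2N)$, then \eqref{WN} holds for every regular noise.
\item Otherwise, for each $\delta>0$ there exist a noise in $\Reg(\delta)$ with a $C^\infty$ spectral density, a subsequence of sample sizes, and numbers $r_N\in(0,1)$, none depending on $\vartheta$, such that along the subsequence
$$
\hat\chi_N(r_N)-\chi(r_N)=o_P(N^{-A})\quad\text{for every }A>0.
$$
In particular, \eqref{WN} fails for this noise.
\end{enumerate}
\end{thm}

For the uniform problem the threshold has an explicit constant. The extremal spectral densities are
\begin{equation}\label{notch}
f_{d,\tau}(\lambda)=\exp\Big(-d\,\frac{1-e^{-2\tau}}{|1-e^{-\tau+\ii\lambda}|^2}\Big),\qquad d>0,\quad0<\tau\le1.
\end{equation}
They satisfy $f_{d,\tau}\le1$ and $-\int\ln f_{d,\tau}=d$, so they define noises in $\Reg(d)$. For small $\tau$ they are close to $1$, apart from a narrow and deep notch at $\lambda=0$.

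\begin{thm}\label{constant}
Let $\delta>0$, and suppose that $16\,\delta\,p_N/\ln^2N\to x^2$, where $0\le x<\infty$.
\begin{enumerate}
\item If $x<1$, then \eqref{WN} holds uniformly over $\Reg(\delta)$.
\item If $x>1$, it does not. For the spectral densities $f_{\delta,1/p_N}$ and suitable $r_N\in(0,1)$,
$$
\hat\chi_N(r_N)-\chi(r_N)=o_P(N^{-A})\quad\text{for every }A<\frac14\Big(x+\frac1x\Big).
$$
\end{enumerate}
\end{thm}

The next result shows how far a compact subset of $(-1,1)$ can be enlarged with $N$.

\begin{thm}\label{root}
Let $p=1$ and $\vartheta=\theta_N\in(-1,1)$, with $N(1-|\theta_N|)\to\infty$. Put $y=\liminf_N(1-|\theta_N|)\ln N$.
\begin{enumerate}
\item The law \eqref{WN} holds for every regular noise if and only if $y>0$.
\item Let $\delta>0$. The law \eqref{WN} holds uniformly over $\Reg(\delta)$ if $y>2\delta$, and does not if $y<2\delta$.
\end{enumerate}
\end{thm}

Finally, we consider a model that does not change with $N$ but has infinite order:
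\begin{equation}\label{modelinf}
X_n=\vartheta\sum_{k=1}^{n-1}g_kX_{n-k}+\xi_n,\qquad n\ge1.
\end{equation}
Here $\vartheta\in\mathbb R$ is unknown, and the real weights $g_k$ are known.

\begin{thm}\label{infinite}
Suppose that $0<\sum_k|g_k|<\infty$. Put $g(z)=\sum_{k\ge1}g_kz^k$, and suppose that $1-\vartheta g$ has no zero in $|z|\le1$. Let $\I=\int|g/(1-\vartheta g)|^2$. In model \eqref{modelinf}, the convergence
$$
\sqrt N(\hat\vartheta_N-\vartheta)\overset{\textit{law}}{\Rightarrow}\mathcal N(0,\I^{-1})
$$
holds for every regular noise if and only if $g_k=O(e^{-c\sqrt k})$ for some $c>0$. If this condition fails, there are a regular noise and a subsequence along which $\hat\vartheta_N-\vartheta=o_P(N^{-A})$ for every $A>0$.
\end{thm}

\begin{rem}\label{general}
The first assertions of Theorems~\ref{order} and~\ref{constant} do not need the true order to be fixed. Their proofs cover all $\vartheta\in\mathbb R^{p_N}$ for which $|a|$ and $1/|a|$ are bounded, uniformly in $N$, on a fixed disc $|z|\le\rho$ with $\rho>1$.
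\end{rem}

\begin{rem}
The covariances of the noise in Theorem~\ref{order}(2) decay faster than every power of the lag. So no assumption of polynomial decay improves the bound $\ln^2N$. We do not treat the boundary cases $x=1$ and $y=2\delta$, or the convergence of moments.
\end{rem}

\subsection{Examples}\label{examples}

The following two statements concern the setting of Theorem~\ref{order}. They are proved in Section~\ref{proofex}.

\paragraph{Noises with $1/f$ integrable.}
Here \eqref{WN} holds whenever $p_N^5=o(N)$. This covers the MA(1), AR(1) and fractional Gaussian noises simulated in \cite{BCK}, so the logarithmic barrier does not appear for them.

\paragraph{A flat zero.}
Let $f(\lambda)=\exp(-|\lambda|^{-\gamma})$ with $0<\gamma<1$. The critical order is $(\ln N)^{1+1/\gamma}$. If $p_N/(\ln N)^{1+1/\gamma}\to0$, then \eqref{WN} holds. If this ratio tends to infinity, then $\hat\chi_N(r_N)-\chi(r_N)=o_P(N^{-A})$ for suitable $r_N$ and every $A$, along the whole sequence. Thus every power of $\ln N$ greater than $2$ is critical for an explicit noise.

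\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For a power series $P=\sum_jP_jz^j$ we put
$$
[P]_k=\sum_{j<k}P_jz^j,\qquad\|P\|_1=\sum_j|P_j|,\qquad\|P\|_\infty=\sup_{|z|<1}|P(z)|.
$$

\subsection{Stationary Gaussian sequences}

Let $\|P\|_f^2=\int|P(e^{\ii\lambda})|^2f(\lambda)$. Denote by $P\mapsto\xi[P]$ the linear isometry on $L^2(f)$ determined by $\xi[z^n]=\xi_{n+1}$, $n\in\mathbb Z$. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials of $f$ with positive leading coefficients, and put $\varphi_n=0$ for $n<0$. The following facts are standard (see \cite[Chapters 1 and 2]{Simon}).

The polynomials $\varphi_n$ are real. The innovations $\varepsilon_{n+1}=\xi[\varphi_n]$, $n\ge0$, are independent $\mathcal N(0,1)$ variables. The leading coefficient of $\varphi_n$ is $1/\sigma_{n+1}$, where $\sigma_{n+1}^2$ is the conditional variance of $\xi_{n+1}$ given $\xi_1,\dots,\xi_n$, and $\sigma_n\downarrow\sigma_\infty$.

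There is a zero-free function $D$ in the Hardy space $H^2$ with $|D|^2=f$ on the circle and
\begin{equation}\label{outer}
\ln|D(w)|^2=\int\mathcal K_w\ln f,\qquad\mathcal K_w(\lambda)=\frac{1-|w|^2}{|e^{\ii\lambda}-w|^2},\quad|w|<1.
\end{equation}
Consequently, every complex polynomial $P$ satisfies
\begin{equation}\label{szego}
\|P\|_f=\|PD\|_{H^2}\ge\sigma_\infty|P(0)|.
\end{equation}
For $|w|=e^{-t}$ the maximum of $\mathcal K_w$ is $\coth(t/2)$, and $2/t\le\coth(t/2)\le1+2/t$.

\subsection{Model transformation}

Let $S$ be the $N\times N$ lag matrix, so that $(Sx)_1=0$ and $(Sx)_n=x_{n-1}$ for $n\ge2$. Let $\Phi$ be the lower triangular matrix whose rows are the coefficient vectors of $\varphi_0,\dots,\varphi_{N-1}$. Then $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)^*=\Phi\xi^{(N)}$.

A \emph{filter} is a real series $h=\sum_{k\ge1}h_kz^k$ with $\|h\|_1<\infty$. To a filter we attach the strictly lower triangular matrix
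$$
T_h=\Phi\,h(S)\,\Phi^{-1}.
$$
For white noise, $T_h=h(S)$.

Let $BP=(P-P(0))/z$. Then $B^kP=z^{-k}(P-[P]_k)$, and $h(B)P$ is the part of $h(1/z)P(z)$ with nonnegative powers. Let $P=\sum_{n<N}c_n\varphi_n$, so that $\|P\|_f=\|c\|$. The row $c^*\Phi$ lists the coefficients of $P$, and therefore
\begin{equation}\label{dual}
c^*T_h\varepsilon=\sum_{n<N}P_n\sum_{k\le n}h_k\xi_{n+1-k}=\xi[h(B)P].
\end{equation}
Thus $T_h^*$ is the matrix of $h(B)$ in the basis $\varphi_0,\dots,\varphi_{N-1}$.

\subsection{Maximum Likelihood Estimator}

Model \eqref{model} reads $a(S)X^{(N)}=\xi^{(N)}$, and $\det a(S)=1$. So the MLE minimizes $\|\Phi\,a(S)X^{(N)}\|^2$ over the coefficients of $a$. Put $h^{(i)}=z^i/a$, where $a$ now corresponds to the true parameter. Let $R$ be the $N\times p$ matrix with columns $T_{h^{(i)}}\varepsilon=\Phi S^iX^{(N)}$. For $N>p$ it has rank $p$ almost surely, since $X_1\ne0$. The estimation error is
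\begin{equation}\label{error}
\hat u=\hat\vartheta_N-\vartheta=(R^*R)^{-1}R^*\varepsilon .
\end{equation}
Here $R^*\varepsilon$ and $R^*R$ are the martingale $M_N$ and the bracket $\langle M\rangle_N$ of \cite{BCK}. For large $N$, formula \eqref{error} also holds in model \eqref{modelinf}, with the single filter $h=g/(1-\vartheta g)$. In both models $\I_{ij}=\sum_kh^{(i)}_kh^{(j)}_k$.

We shall compare $R$ with the matrix $W$ whose columns are $h^{(i)}(S)\varepsilon$. For any deterministic matrix $H$ we have $\Es\|H\varepsilon\|^2=\|H\|_{\HS}^2$ and $\operatorname{Var}(\varepsilon^*H\varepsilon)\le2\|H\|_{\HS}^2$. If $H$ is strictly lower triangular, then
\begin{equation}\label{triang}
\Es(\varepsilon^*H\varepsilon)^2=\|H\|_{\HS}^2.
\end{equation}
Moreover, $\|h(S)\|\le\|h\|_1$, and the trace of $h^{(i)}(S)^*h^{(j)}(S)$ equals $\sum_k(N-k)_+h^{(i)}_kh^{(j)}_k$. If $\|\I\|\le\kappa$, these facts give $\Es\|W^*\varepsilon\|^2\le\kappa pN$ and
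\begin{equation}\label{WW}
\Es\big|(W^*W-N\I)_{ij}\big|^2\le2\kappa N\|h^{(i)}\|_1^2+\kappa\Big(\sum_kk|h_k^{(i)}|\Big)^2 .
\end{equation}

\section{Auxiliary results}\label{aux}

In the asymptotic statements of this section, $N$ may run through any subsequence, and the noise may depend on $N$.

\subsection{Comparison with white noise}

The effect of the noise is measured by
$$
\omega_k=\sup\Big\{\frac{\sigma_1|P_j|}{\|P\|_f}:\ P\ne0\text{ a polynomial},\ 0\le j<k\Big\},\qquad k\ge1.
$$
Taking $P=z^n\varphi_n(1/z)$ and letting $n\to\infty$ shows that $\omega_k\ge e^{\delta(\xi)/2}\ge\sqrt{1+\delta(\xi)}$.

\begin{Lemma}\label{shift}
For every regular noise and every $k\ge1$,
\begin{equation}\label{bulk}
\sum_{n\ge0}\|z^{-k}\varphi_n-\varphi_{n-k}\|_f^2\le k^2(1+\delta(\xi)).
\end{equation}
For every filter $h$ and every $N$,
\begin{equation}\label{key}
\|T_h-h(S)\|_{\HS}\le2\sum_{k\ge1}k\,\omega_k|h_k|.
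\end{equation}
\end{Lemma}

\begin{proof}
Comparing leading coefficients gives $\langle z\varphi_n,\varphi_{n+1}\rangle_f=\sigma_{n+2}/\sigma_{n+1}$. Since $2-2t\le-\ln t^2$ for $t>0$,
$$
\sum_{n\ge0}\|z\varphi_n-\varphi_{n+1}\|_f^2\le\sum_{n\ge0}\ln\frac{\sigma_{n+1}^2}{\sigma_{n+2}^2}=\delta(\xi).
$$
For $n\ge k$ we have $\|z^{-k}\varphi_n-\varphi_{n-k}\|_f\le\sum_{j=n-k}^{n-1}\|z\varphi_j-\varphi_{j+1}\|_f$. By Minkowski's inequality, these terms contribute at most $k^2\delta(\xi)$ to \eqref{bulk}. The $k$ terms with $n<k$ are equal to $1$. This proves \eqref{bulk}.

It is enough to prove \eqref{key} for $h=z^k$. By \eqref{dual},
$$
\|T_{z^k}-S^k\|_{\HS}^2=\sum_{n<N}\big\|(z^{-k}\varphi_n-\varphi_{n-k})-z^{-k}[\varphi_n]_k\big\|_f^2 .
$$
For $j<k$ the functional $P\mapsto P_j$ has norm at most $\omega_k/\sigma_1$, so $\sum_n|(\varphi_n)_j|^2\le\omega_k^2/\sigma_1^2$. As $\|z^j\|_f=\sigma_1$, it follows that $\sum_n\|[\varphi_n]_k\|_f^2\le k^2\omega_k^2$. Together with \eqref{bulk}, this gives
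$$
\|T_{z^k}-S^k\|_{\HS}\le k\sqrt{1+\delta(\xi)}+k\omega_k\le2k\omega_k.\qedhere
$$
\end{proof}

\begin{Lemma}\label{omega}
\leavevmode
\begin{enumerate}
\item If $\xi\in\Reg(\delta)$ with $\delta>0$, then $\omega_k\le e^{(1+\delta)/2}e^{2\sqrt{\delta k}}$.
\item If $\xi$ is regular and $\eta>0$, then $\omega_k\le C(\xi,\eta)\,e^{2\sqrt{\eta k}}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Apply Cauchy's formula to $P=(PD)/D$ on the circle $|w|=e^{-t}$. By \eqref{szego},
\begin{equation}\label{cauchy}
\omega_k\le\sigma_1e^{kt}\max_{|w|=e^{-t}}|D(w)|^{-1},\qquad t>0.
\end{equation}
We may assume that $\sigma_1=1$. Put $K=\coth(t/2)$. From \eqref{outer} and $\ln f\le f-1$ we get
$$
\ln|D(w)|^{-2}=K\delta(\xi)+\int(K-\mathcal K_w)\ln f\le K\delta+\int(K-\mathcal K_w)(f-1)\le K\delta+1.
$$
Hence $\omega_k\le\exp(kt+\delta/t+(1+\delta)/2)$, and $t=\sqrt{\delta/k}$ gives the first assertion.

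For the second, choose $M$ such that $\int(-\ln f-M)_+\le\eta$. Then $\ln|D(w)|^{-2}\le K\eta+M$, and we conclude in the same way.
\end{proof}

\begin{Lemma}\label{clt}
Let $p$ and the filters $h^{(1)},\dots,h^{(p)}$ depend on $N$. Suppose that the eigenvalues of their Gram matrix $\I$ lie in a fixed interval $[\kappa^{-1},\kappa]$, and that
$$
p^3\Lambda^2=o(N),\qquad\text{where}\quad\Lambda=\max_{i\le p}\sum_kk\,\omega_k|h_k^{(i)}|.
$$
Then \eqref{WN} holds with $\hat u=(R^*R)^{-1}R^*\varepsilon$ in place of $\hat\vartheta_N-\vartheta$.
\end{Lemma}

\begin{proof}
By \eqref{key} and \eqref{triang}, both $\Es\|R-W\|_{\HS}^2$ and $\Es\|(R-W)^*\varepsilon\|^2$ are at most $4p\Lambda^2$. By \eqref{WW}, $\|W^*W/N-\I\|=O_P(p\Lambda/\sqrt N)$. The same bound therefore holds for $\|R^*R/N-\I\|$. Since $\|W^*\varepsilon\|=O_P(\sqrt{pN})$, we obtain
$$
\big\|\sqrt N\hat u-N^{-1/2}\I^{-1}W^*\varepsilon\big\|=O_P(p^{3/2}\Lambda/\sqrt N)=o_P(1).
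$$
Normalize $v=v_N$ so that $v^*\I^{-1}v=1$. Then $\|v\|$ and $\|\I^{-1}v\|$ are at most $\sqrt\kappa$, and
$$
\sqrt Nv^*\hat u=N^{-1/2}\varepsilon^*h(S)\varepsilon+o_P(1),\qquad h=\sum_i(\I^{-1}v)_ih^{(i)}.
$$
Here $\sum_kh_k^2=1$ and $\sum_kk|h_k|\le\sqrt{\kappa p}\,\Lambda=o(\sqrt N)$. The quadratic form on the right is centered, and its variance $\sum_k(1-k/N)_+h_k^2$ tends to $1$. The eigenvalues of its symmetrized matrix are bounded in modulus by $\|h\|_1/\sqrt N\to0$. After diagonalization, Lyapunov's central limit theorem applies.
\end{proof}

\subsection{Noises with a notch}

Let
$$
G_d(z)=\exp\Big(-\frac d2\,\frac{1+z}{1-z}\Big),\qquad
\frac1{G_d(z)}=e^{d/2}\exp\Big(\frac{dz}{1-z}\Big)=\sum_{k\ge0}\psi_kz^k .
$$
All $\psi_k$ are positive, and $f_{d,\tau}(\lambda)=|G_d(e^{-\tau+\ii\lambda})|^2$. For $|z|<1$ and $t>0$,
\begin{equation}\label{G}
G_d(|z|)\le|G_d(z)|\le1,\qquad e^{-d/2-d/t}\le G_d(e^{-t})\le e^{-d/t}.
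\end{equation}
We say that the noise \emph{has a notch} $(d,\tau)$ at sample size $N$ if
\begin{equation}\label{hasnotch}
f\le f_{d,\tau},\qquad-\int\ln f\le\delta,\qquad0<\tau\le1,\qquad N\tau^2\ge10d.
\end{equation}
Here $\delta$ is fixed, while $d$ and $\tau$ may depend on $N$. Such a noise belongs to $\Reg(\delta)$, and $e^{-\delta}\le\sigma_\infty^2\le\sigma_1^2\le1$. Our test polynomial is
$$
\Psi(z)=\sum_{k\le N/2}\psi_ke^{-\tau k}z^k .
$$

\begin{Lemma}\label{test}
\leavevmode
\begin{enumerate}
\item If $0<\tau\le1$ and $N\tau^2\ge10d$, then $|\Psi(z)-1/G_d(e^{-\tau}z)|\le1$ for $|z|\le1$, and $|\Psi(e^{\ii\lambda})|^2f_{d,\tau}(\lambda)\le4$. In particular, $\|\Psi\|_f\le2$ under \eqref{hasnotch}.
\item Let $d_j=2^{-j-1}\delta$ and $\tau_j\in(0,1]$ for $j\ge1$. There is an even $C^\infty$ spectral density $f$ with $-\int\ln f\le\delta$ and $f\le f_{d_j,\tau_j}$ for all $j$.
\end{enumerate}
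\end{Lemma}

\begin{proof}
By \eqref{G},
$$
\sum_{k>N/2}\psi_ke^{-\tau k}\le\frac{e^{-\tau N/4}}{G_d(e^{-\tau/2})}\le\exp\Big(-\frac{\tau N}4+\frac{5d}{2\tau}\Big)\le1 .
$$
Since $|G_d|\le1$, the first assertion follows. For the second, take
$$
f(\lambda)=\exp\big(-c|\sin(\lambda/2)|^{-1/2}\big)\prod_{j\ge1}f_{d_j,\tau_j}(\lambda),\qquad f(0)=0,
$$
where $c\int|\sin(\lambda/2)|^{-1/2}=\delta/2$. We have $|1-re^{\ii\lambda}|\ge|\lambda|/\pi$ for $0\le r\le1$ and $|\lambda|\le\pi$, and $\sum_jd_j<\infty$. So $\ln f$ is smooth away from $0$, and its $k$th derivative is $O(|\lambda|^{-k-1})$. The first factor then forces every derivative of $f$ to tend to zero at $0$.
\end{proof}

When there is one parameter, one test polynomial bounds the error of the MLE.

\begin{Lemma}\label{scalar}
Let $p=1$, with filter $h$, and suppose that $\sigma_\infty^2\ge e^{-\delta}$. Let $Q$ be a complex polynomial of degree less than $N$ with $\|Q\|_f\le2$ and $J=|\sum_kh_kQ_k|>0$. Both $h$ and $Q$ may depend on $N$. Then $\hat u=O_P(1/J)$.
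\end{Lemma}

\begin{proof}
We have $\hat u=\varepsilon^*T_h\varepsilon/\|T_h\varepsilon\|^2$. By \eqref{triang}, the numerator is $O_P(\|T_h\|_{\HS})$. The variable $\|T_h\varepsilon\|^2/\|T_h\|_{\HS}^2$ is a convex combination of independent squared standard normal variables, with weights $\mu_i$ say. Its Laplace transform is $\prod_i(1+2t\mu_i)^{-1/2}\le(1+2t)^{-1/2}$. So it is less than $1/t$ with probability at most $e(1+2t)^{-1/2}$. Hence $\hat u=O_P(1/\|T_h\|_{\HS})$. Finally, by \eqref{dual} and \eqref{szego},
$$
2\|T_h\|_{\HS}\ge\|h(B)Q\|_f\ge\sigma_\infty|(h(B)Q)(0)|\ge e^{-\delta/2}J.\qedhere
$$
\end{proof}

When the order grows, a large Fisher information is not enough. The directions in which $R^*R$ is large are random, and we need a deterministic contrast. We begin with a rough bound.

\begin{Lemma}\label{apriori}
In the setting of Theorem~\ref{order}, with noises in $\Reg(\delta)$,
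$$
\|R\hat u\|=O_P(p^{3/2}),\qquad\|\hat u\|=O_P(p^{3/2}N^{-1/2}).
$$
\end{Lemma}

\begin{proof}
Here $h^{(i)}=z^i/a$ with $a$ fixed. So $\|h^{(i)}\|_1\le C$ and $\sum_kk|h_k^{(i)}|\le Cp$, and the eigenvalues of $\I$ are bounded away from $0$ and $\infty$. Let $\bar R$ be the $N\times p$ matrix with entries $\bar R_{n+1,i}=\xi[h^{(i)}(1/z)\varphi_n]$. By \eqref{bulk} and Minkowski's inequality, $\Es\|\bar R-W\|_{\HS}^2\le Cp^3$.

Identify $\mathbb R^N$ with the real polynomials of degree less than $N$ through the basis $(\varphi_n)$. Let $\Pi$ be the orthogonal projection onto the multiples of $\chi$. It is deterministic, and $\Id-\Pi$ has rank $p$. We have $h^{(i)}(1/z)=z^{p-i}/\chi(z)$. If $P$ is a multiple of $\chi$, then $h^{(i)}(1/z)P$ is a polynomial, so it equals $h^{(i)}(B)P$. By \eqref{dual}, this means that $\Pi R=\Pi\bar R$. Also,
$$
\Es\|(\Id-\Pi)W\|_{\HS}^2\le p\sum_i\|h^{(i)}(S)\|^2\le Cp^2.
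$$
Therefore $\|\Pi R-W\|=O_P(p^{3/2})=o_P(\sqrt N)$. By \eqref{WW}, $\|W^*W/N-\I\|=o_P(1)$. So there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{lmin}
\|Ru\|\ge\|\Pi Ru\|\ge c\sqrt N\|u\|\quad\text{for all }u\in\mathbb R^p.
\end{equation}
The normal equations give
\begin{align*}
\|R\hat u\|^2=\varepsilon^*R\hat u
&\le\|(\Id-\Pi)\varepsilon\|\,\|R\hat u\|+\big(\|W^*\varepsilon\|+\|\Pi R-W\|\,\|\varepsilon\|\big)\|\hat u\|\\
&=O_P(\sqrt p)\,\|R\hat u\|+O_P(p^{3/2}\sqrt N)\,\|\hat u\| .
\end{align*}
Both assertions now follow from \eqref{lmin}.
\end{proof}

The next lemma isolates the transient. Put $m=p-q$ and
$$
U(z)=\chi(z)-\hat\chi_N(z)=\sum_{i=1}^p\hat u_iz^{p-i}.
$$

\begin{Lemma}\label{transient}
In the setting of Theorem~\ref{order}, suppose that $p\to\infty$ and that \eqref{hasnotch} holds. There are random polynomials $F$ and $Y$ of degree less than $m$ such that
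\begin{equation}\label{FY}
F=[G_d(e^{-\tau}z)Y]_m,\qquad\|Y\|_1=O_P(p^3),\qquad\|F\|_1=O_P(p^3N^{-1/2}),
\end{equation}
and, for any deterministic $r=r_N\in(0,1)$,
\begin{equation}\label{UF}
|U(r)|\le O_P(1)\big(|F(r)|+r^mp^3N^{-1/2}\big).
\end{equation}
In particular,
\begin{equation}\label{crude}
U(e^{-\tau})=O_P\big(p^3(e^{-d/(2\tau)}+e^{-p\tau})\big).
\end{equation}
\end{Lemma}

\begin{proof}
We use the unobserved past of the noise. Define
$$
V(z)=\sum_{n=0}^{m-1}\xi_{-n}z^n,\qquad F=[UV]_m,\qquad Y=[F\Psi]_m=[UV\Psi]_m .
$$
For large $N$ we have $p\le N/2$, so $\Psi$ agrees with $1/G_d(e^{-\tau}z)$ modulo $z^m$. This gives the identity in \eqref{FY}. By Lemma~\ref{apriori},
$$
\|F\|_1\le\|UV\|_1\le\sqrt p\,\|\hat u\|\,\|V\|_1=O_P(p^3N^{-1/2}).
$$
Moreover, $|U(r)V(r)-F(r)|\le r^m\|UV\|_1$. The Gaussian variable $V(r)=\xi_0+r\xi_{-1}+\cdots$ has variance at least $\sigma_\infty^2\ge e^{-\delta}$. So $1/V(r)=O_P(1)$, and \eqref{UF} follows.

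To bound $Y$, consider for $0\le l<m$ the deterministic polynomials
$$
Q^{(l)}(z)=z^{l+q}a(1/z)\Psi(z).
$$
They have degree less than $N$, and $\|Q^{(l)}\|_f\le2\|a\|_1$. Also $h^{(i)}(1/z)Q^{(l)}=z^{l+q-i}\Psi$, so that
$$
\sum_i\hat u_i\,h^{(i)}(1/z)Q^{(l)}=z^{l-m}U\Psi .
$$
In the terms with negative powers, replace $z^n$ by $\xi_{n+1}$. The result is
$$
\sum_{j=0}^{m-1-l}(U\Psi)_j\,\xi_{-(m-1-l-j)}=Y_{m-1-l}.
$$
The terms with nonnegative powers form $\sum_i\hat u_ih^{(i)}(B)Q^{(l)}$. Hence
$$
Y_{m-1-l}=\sum_i\hat u_i\,\xi[z^{l+q-i}\Psi]-\sum_i\hat u_i\,\xi[h^{(i)}(B)Q^{(l)}].
$$
Each variable $\xi[z^{l+q-i}\Psi]$ has variance at most $4$. By \eqref{dual}, the last sum has modulus at most $\|Q^{(l)}\|_f\|R\hat u\|$. Summing over $l$ and using Lemma~\ref{apriori}, we obtain
$$
\|Y\|_1\le O_P(p^2)\|\hat u\|+Cp\,\|R\hat u\|=O_P(p^3).
$$

Finally, write $F=G_d(e^{-\tau}z)Y+z^mZ$. The function $Z$ is analytic in the disc, and $\|Z\|_\infty\le\|F\|_1+\|Y\|_1$ by the maximum principle. Evaluating at $z=e^{-\tau}$ and using \eqref{G} and \eqref{UF} gives \eqref{crude}.
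\end{proof}

Bound \eqref{crude} is enough for the order $\ln^2N$. To reach the constant $1/16$ we must also use the fact that $F$ is already small on the whole disc.

\begin{Lemma}\label{sharp}
Let $d>0$ and $m\ge1$. Put $L=\sqrt{dm}$ and $s=\sqrt{d/m}$, and let $0<\ell\le2L$. Let $F$ and $Y$ be polynomials of degree less than $m$ with
$$
F=[G_dY]_m,\qquad\|Y\|_\infty\le1,\qquad\|F\|_\infty\le e^{-\ell}.
$$
Then
$$
|F(e^{-s})|\le3m\,e^{d/2}\exp\Big(-L-\frac{\ell^2}{4L}\Big).
$$
\end{Lemma}

\begin{proof}
Write $F=G_dY+z^mZ$, so that $\|Z\|_\infty\le2$. At $z=e^{-s}$, both $G_d(z)$ and $z^m$ are at most $e^{-L}$. It remains to bound $Y$ and $Z$ at this point. Since $Y=[F/G_d]_m$, Cauchy's inequality and \eqref{G} give
\begin{equation}\label{Yj}
|Y_j|\le e^{jt-\ell}/G_d(e^{-t})\qquad\text{for all }t>0.
\end{equation}

First take $t=2d/\ell$, so that $s/t=\ell/(2L)\le1$. On $|z|=e^{-t}$, \eqref{Yj} and \eqref{G} give $|Y|\le me^{d/2}e^{-\ell/2}$. On $|z|=1$ we have $|Y|\le1$. By the three circles theorem,
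$$
|Y(e^{-s})|\le\big(me^{d/2}e^{-\ell/2}\big)^{s/t}\le me^{d/2}e^{-\ell^2/(4L)}.
$$

Next take $t=\ell/(2m)$, so that $t/s=\ell/(2L)\le1$. Consider the curve in the open disc on which $|G_d(z)|=G_d(e^{-t})$. By \eqref{G}, it lies in $|z|\ge e^{-t}$. On this curve, \eqref{Yj} gives
$$
|Z(z)|\le\frac{|F(z)|}{|z|^m}+G_d(e^{-t})\sum_{j<m}|Y_j|e^{(m-j)t}\le(m+1)e^{mt-\ell}=(m+1)e^{-\ell/2}.
$$
The map $\zeta=(1+z)/(1-z)$ sends the disc onto the right half-plane. It sends the curve to the line $\operatorname{Re}\zeta=\coth(t/2)$, and the point $e^{-s}$ to $\coth(s/2)$. By the three lines theorem,
$$
|Z(e^{-s})|\le2^{1-\alpha}\big((m+1)e^{-\ell/2}\big)^{\alpha},\qquad\alpha=\frac{\coth(s/2)}{\coth(t/2)}\le1.
$$
The function $u\coth u$ increases on $(0,\infty)$, so $\alpha\ge t/s$. Hence $|Z(e^{-s})|\le(m+1)e^{-\ell^2/(4L)}$. Adding the two bounds completes the proof.
\end{proof}

\section{Proofs}\label{proofs}

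\subsection{Proof of Theorem~\ref{order}}

The Taylor coefficients of $1/a$ decay geometrically, and the eigenvalues of $\I$ lie between the extreme values of $|a|^{-2}$ on the circle. Both facts hold uniformly under the assumption of Remark~\ref{general}. Suppose that $\omega_k\le C\exp(bk^\beta)$, with fixed $C$, $b\ge0$ and $0<\beta<1$. Since $(i+j)^\beta\le i^\beta+j^\beta$, the filters $z^i/a$ satisfy $\Lambda\le C'p\exp(bp^\beta)$. By Lemma~\ref{clt}, the law \eqref{WN} then holds provided that
\begin{equation}\label{suff}
p^5\exp(2bp^\beta)=o(N).
\end{equation}
If $p_N\le M\ln^2N$, apply Lemma~\ref{omega}(2) with $\eta=1/(64M)$. Then $2bp^\beta=4\sqrt{\eta p}\le\frac12\ln N$, and the first assertion follows.

Now suppose that $p_N/\ln^2N$ is unbounded. Choose $N_j\uparrow\infty$ such that
$$
p_{N_j}\ge\max(\delta,\,8^j\ln^2N_j),\qquad N_j\ge10\,p_{N_j}.
$$
Put $d_j=2^{-j-1}\delta$ and $\tau_j=\sqrt{d_j/p_{N_j}}$, and take $f$ from Lemma~\ref{test}(2). This noise has a notch $(d_j,\tau_j)$ at sample size $N_j$. Moreover,
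$$
\frac{d_j}{\tau_j}=p_{N_j}\tau_j=\sqrt{d_jp_{N_j}}\ge2^j\sqrt{\delta/2}\,\ln N_j .
$$
The second assertion follows from \eqref{crude}, with $r_{N_j}=e^{-\tau_j}$.\qed

\subsection{Proof of Theorem~\ref{constant}}

By Lemma~\ref{omega}(1), we may use \eqref{suff} with $b=2\sqrt\delta$ and $\beta=1/2$ for all noises in $\Reg(\delta)$ at once. Its left side is then $N^{x+o(1)}$. This proves the first assertion.

Let $x>1$, and take $d=\delta$, $\tau=1/p$ and $f=f_{d,\tau}$. Condition \eqref{hasnotch} holds for large $N$. With $F$ and $Y$ from Lemma~\ref{transient}, put
$$
\tilde F(z)=p^{-4}F(e^\tau z),\qquad\tilde Y(z)=p^{-4}Y(e^\tau z).
$$
Then $\tilde F=[G_d\tilde Y]_m$. The dilation multiplies each coefficient by at most $e$. So, with probability tending to one, $\|\tilde Y\|_\infty\le1$ and $\|\tilde F\|_\infty\le N^{-1/2}$.

We apply Lemma~\ref{sharp} with $\ell=\frac12\ln N$ and $L=\sqrt{\delta m}\sim\frac x4\ln N$. Since $x>1$, the condition $\ell\le2L$ holds for large $N$. Put $r_N=\exp(\tau-\sqrt{\delta/m})$, which is less than $1$ for large $N$. With probability tending to one,
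$$
|F(r_N)|\le3p^5e^{\delta/2}\exp\Big(-L-\frac{\ell^2}{4L}\Big)=N^{-\frac14(x+\frac1x)+o(1)}.
$$
The other term in \eqref{UF} is $r_N^mp^3N^{-1/2}=N^{-x/4-1/2+o(1)}$, which is smaller. This proves the stated rate. Since $\frac14(x+1/x)>\frac12$, the law \eqref{WN} fails.\qed

\subsection{Proof of Theorem~\ref{root}}

For sufficiency, we apply Lemma~\ref{clt} to the normalized filter $\sqrt{1-\theta_N^2}\,z/(1-\theta_Nz)$. Its Gram matrix is $1$, and the corresponding $\hat u$ is $(\hat\vartheta_N-\theta_N)/\sqrt{1-\theta_N^2}$. Put $s=1-|\theta_N|$, and suppose that $\omega_k\le Ce^{2\sqrt{\eta k}}$. For $0<\nu<1$ we have $2\sqrt{\eta k}\le\nu sk+\eta/(\nu s)$. Hence
$$
\Lambda\le C\sum_{k\ge1}k\,e^{2\sqrt{\eta k}-s(k-1)}\le C_\nu\,s^{-2}e^{\eta/(\nu s)}.
$$
If $y>2\eta$ and $\nu$ is close enough to $1$, then $\Lambda^2=o(N)$. The two parts of Lemma~\ref{omega} now give the two positive assertions.

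For the negative assertions, pass to a subsequence on which $(1-|\theta_N|)\ln N\to y<\infty$ and $\theta_N$ has constant sign. Multiplying $X_n$ and $\xi_n$ by $(-1)^n$ changes the signs of $\theta_N$ and of the MLE, and preserves $\Reg(\delta)$. So we may assume that $\theta_N=e^{-t}$ with $t>0$. Put $\tau=N^{-1/3}$. Then $(t+\tau)\ln N\to y$.

Suppose that the noise has a notch $(d,\tau)$. For $h=z/(1-\theta_Nz)$, Lemma~\ref{test}(1) and \eqref{G} give
$$
\sum_{k\ge1}h_k\Psi_k\ge\Psi(\theta_N)-\Psi(0)\ge e^{d/(t+\tau)}-1-e^{\delta/2}.
$$
If $d/(t+\tau)\to\infty$, Lemma~\ref{scalar} yields
\begin{equation}\label{rootrate}
\hat\vartheta_N-\theta_N=O_P\big(e^{-d/(t+\tau)}\big).
\end{equation}
The normalizing factor in \eqref{WN} is $\sqrt{N/(1-\theta_N^2)}$. It is $N^{1/2+o(1)}$ if $y>0$, and it is $O(N)$ in all cases.

If $y<2\delta$, take $f=f_{\delta,\tau}$ and $d=\delta$. For $y>0$, the bound \eqref{rootrate} is $N^{-\delta/y+o(1)}$, with $\delta/y>1/2$. For $y=0$, it is smaller than every power of $N$. In both cases the normalized error tends to zero, so \eqref{WN} does not hold uniformly.

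If $y=0$, choose $N_j$ in the subsequence so that $(t+\tau)\ln N_j\le4^{-j}$. Take $f$ from Lemma~\ref{test}(2), with $\delta=1$ and $\tau_j=N_j^{-1/3}$. Then $d_j/(t+\tau)\ge2^{j-1}\ln N_j$. By \eqref{rootrate}, the law \eqref{WN} fails for this single noise.\qed

\subsection{Proof of Theorem~\ref{infinite}}

For $c\ge0$, the series with $\sum_k|P_k|e^{c\sqrt k}<\infty$ form a Banach algebra generated by $1$ and $z$, in which $z$ has spectral radius $1$. Its characters are therefore the evaluations at points of the closed disc. By Gelfand's theorem, an element with no zero in the closed disc is invertible. Taking $c=0$ shows that $h=g/(1-\vartheta g)$ is a filter. We also have $g=h/(1+\vartheta h)$, and $1+\vartheta h=1/(1-\vartheta g)$ has no zero. It follows that $g_k=O(e^{-c\sqrt k})$ for some $c>0$ if and only if the same is true of $h_k$.

If this condition holds, Lemma~\ref{omega}(2) with $\eta$ small gives $\Lambda<\infty$, and Lemma~\ref{clt} applies.

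Suppose that it fails. Fix $j\ge1$ and put $d=2^{-j}$. There are arbitrarily large $k$ with $|h_k|\ge\exp(-\sqrt{dk}/(2e))$. For such a $k$ put
$$
n=\lfloor\sqrt{dk}/e\rfloor,\qquad\tau=n/k,\qquad N=k^2.
$$
If $k$ is large, then $1\le n\le k\le N/2$ and $N\tau^2\ge10d$. Keeping one term of the exponential series for $1/G_d$, we get
$$
\psi_k\ge\frac{d^n}{n!}\binom{k-1}{n-1}\ge\frac1k\Big(\frac{dk}{n^2}\Big)^n\ge\frac{e^{2n}}k .
$$
Hence $\Psi_k=\psi_ke^{-n}\ge e^n/k$, and
$$
|h_k|\Psi_k\ge k^{-1}\exp\big(\sqrt{dk}/(2e)-1\big)\ge N^j
$$
for $k$ large enough. Fix such a $k$, increasing with $j$, and write $d_j,\tau_j,N_j,\Psi^{(j)}$ for the resulting objects.

The maximum modulus of a trigonometric polynomial is at least the modulus of each of its coefficients. So there is a real $\phi_j$ with $|\sum_lh_l\Psi^{(j)}_le^{\ii l\phi_j}|\ge N_j^j$. Define
$$
f(\lambda)=\prod_{j\ge1}f_{d_j,\tau_j}(\lambda+\phi_j)\,f_{d_j,\tau_j}(\lambda-\phi_j).
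$$
This function is even, $f\le1$, and $-\int\ln f=2$. It is therefore the spectral density of a regular noise. By Lemma~\ref{test}(1), the polynomial $Q(z)=\Psi^{(j)}(e^{\ii\phi_j}z)$ satisfies $\|Q\|_f\le2$. Lemma~\ref{scalar} gives $\hat\vartheta_{N_j}-\vartheta=O_P(N_j^{-j})$.\qed

\subsection{Proof of the statements in Section~\ref{examples}}\label{proofex}

If $1/f$ is integrable, then $|P_j|\le\int|P|\le\|P\|_f(\int1/f)^{1/2}$. So $\omega_k$ is bounded, and \eqref{suff} applies with $b=0$.

Let $f(\lambda)=\exp(-|\lambda|^{-\gamma})$, and put $\beta=\gamma/(1+\gamma)$. For $|w|=e^{-t}$ with $0<t\le1$,
$$
\ln|D(w)|^{-2}=\int\mathcal K_w|\lambda|^{-\gamma}\le t^{-\gamma}+\frac3t\int\mathbf 1_{\{|\lambda|\le t\}}|\lambda|^{-\gamma}\le Ct^{-\gamma}.
$$
Taking $t=k^{-1/(1+\gamma)}$ in \eqref{cauchy} gives $\omega_k\le\exp(bk^\beta)$ for some $b$. So \eqref{suff} holds when $p^\beta=o(\ln N)$.

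In the other direction, for $0<\tau\le1$ we have
$$
\mathcal K_{e^{-\tau}}(\lambda)\le C_0\min(\tau^{-1},\tau\lambda^{-2})\le C_0\tau^{\gamma-1}|\lambda|^{-\gamma},
$$
where $C_0$ is an absolute constant. Thus $f\le f_{d,\tau}$ for $d=\tau^{1-\gamma}/C_0$. Take $\tau=p^{-1/(1+\gamma)}$. Then $N\tau^2/d=C_0N/p\to\infty$, so \eqref{hasnotch} holds for large $N$, with $\delta=-\int\ln f$. Moreover, $C_0d/\tau=p\tau=p^\beta$. If $p^\beta/\ln N\to\infty$, then \eqref{crude} gives $U(e^{-\tau})=o_P(N^{-A})$ for every $A$.\qed

\end{document}
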